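# Exact Computation on Multiple Sets using Fixed-Size Multi-Set Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks on multiple sets accept inputs of any size, but their universality theorems choose a new network for each accuracy, and often for each size. We ask what one finite list of weights can compute exactly, on all real inputs of all sizes. Our model is the relation-network form of the multi-set architecture of Selby et al. (2022), with bias-free ReLU maps, rational weights, exact real arithmetic, and blocks that are reused polynomially many times.

For points of a fixed dimension, with sum and max pooling, we give a complete answer. Up to an explicit scalar normalization, the computable functions are precisely the partially permutation invariant, continuous piecewise linear functions that have integer slopes of polynomial bit length and can be evaluated on integers in polynomial time. This follows from a lifting theorem that also covers dimension-equivariant networks: for functions with such slopes, fixed-size approximation on integer inputs of polynomial bit length implies fixed-size exact computation on real inputs.

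We also give an explicit network, with mean and max pooling and four registers per point, that turns ground costs into the exact optimal transport cost between two uniformly weighted sets. It computes the Wasserstein distance for the $\ell_1$ or $\ell_\infty$ ground metric with the same weights for all set sizes and all dimensions.

## 1 Introduction

A set network shares its weights across the elements of its input, so the same weights can be applied to sets of any size. Selby et al. (2022) extended this design to several sets and to inputs of variable dimension. Their aim was a model of a statistical distance that is obtained once and then used everywhere. They motivated their pairwise encoders by the Wasserstein distance, which depends on the ground distance of every pair of points.

Their theory does not address this aim. Following Yun et al. (2020), it fixes the set sizes, the dimension and an $L^p$ accuracy, and builds a network that depends on all of them. It leaves open whether one network can be correct for every size.

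We answer this question for the relation-network variant of their model, with ReLU maps and exact arithmetic. The weights and the number of channels are fixed, and blocks may be reused polynomially many times. We prove three results.

1. For continuous piecewise linear functions with integer slopes of polynomial bit length, exact computation on real inputs reduces to approximation on integer inputs (Theorem 4.1). This holds with or without dimension equivariance.
2. In fixed dimension, with sum and max pooling, we characterize the computable functions (Theorem 4.2). Within this piecewise linear class, permutation invariance and polynomial running time are the only restrictions.
3. An explicit network that uses only cross-set encoders computes optimal transport exactly from the ground costs, for all sizes and dimensions (Theorem 5.1).

Two obstacles make this harder than simulating a standard algorithm. A ReLU network is continuous, so it cannot branch on a comparison, and real inputs can have near-ties at many unrelated scales. An equivariant network of fixed width also has no addressable memory for real numbers, because nearly equal points have nearly equal states.

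## 2 Related Work

Networks on one set were studied by Zaheer et al. (2017), Santoro et al. (2017) and Lee et al. (2019). Wagstaff et al. (2019) showed that a model with a single sum pooling needs a latent dimension that grows with the set. Furuya et al. (2025) approximate continuous maps on measures by transformers, uniformly in the number of tokens. Chen and Wang (2023) and Daneshmand (2024) give networks that approximate optimal transport. The networks in these three works depend on the accuracy. Max-product message passing finds an optimal assignment when it is unique, with an iteration bound that depends on the gap to the second-best assignment (Bayati et al., 2008).

On discrete inputs, fixed recurrent networks simulate Turing machines (Siegelmann and Sontag, 1995) and message-passing algorithms (Rosenbluth and Grohe, 2025). Bhattacharyya (2026) compiles networks for symmetric functions of Boolean inputs into set networks, with an almost linear number of extra parameters. We use the simulation idea of the first of these works and the multiset extraction idea of the last. These results do not give exact values on real inputs.

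Hertrich and Sering (2024) asked whether minimum-weight matching has exact ReLU networks of polynomial size. Black et al. (2026) still list the bipartite case as open. The preprint *Virtual extended formulations from efficient optimization* (2026) has since shown that efficient evaluation on integer inputs yields polynomial-size circuits on real inputs. That is the closest result to ours, and we claim no novelty for polynomial size alone. Our networks have a constant number of weights, a constant number of real registers per input value, and equivariant layers, and one network serves every input size.

Our lifting theorem builds on the decomposition of Frank and Tardos (1987). The transport network combines quadratic regularization (Blondel et al., 2018), restarts under an error bound (Applegate et al., 2023), and the idea of skipping scales from strongly polynomial flow algorithms (Goldberg and Tarjan, 1989).

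## 3 Method

### 3.1 Background

The input consists of a set $X$ of $n\ge1$ points and a set $Y$ of $m\ge1$ points, with repetitions allowed. A function is *partially permutation invariant* if it is unchanged when $X$ and $Y$ are permuted separately.

Each point is an array in $\mathbb R^{d\times r}$, where $r$ is fixed and $d$ may vary. Two cases matter.

- With $d=1$, we have ordinary points in the fixed space $\mathbb R^r$.
- With $r=1$, we have points in $\mathbb R^d$ for variable $d$, as in the dimension-equivariant model of Selby et al.

A *site* is a pair $(i,k)$ consisting of a point $i$ and a coordinate $k\le d$. Throughout, $N=n+m+d$ and $t_+=\max(t,0)$.

### 3.2 Multi-Set Relation Blocks

Every site holds a state $h_{ik}\in\mathbb R^w$, whose channels we also call registers. Let $\Lambda$ denote pooling, which returns the channelwise sum, maximum and mean. For $A,B\in\{X,Y\}$, $i\in A$ and $j\in B$, a *block* computes

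$$
\begin{aligned}
s_{ij}&=\Lambda_{k\le d}\ \theta_{AB}(h_{ik},h_{jk}),\\
\mu^B_{ik}&=\Lambda_{j\in B}\ \theta'_{AB}(h_{ik},h_{jk},s_{ij}),\\
h'_{ik}&=g_A(h_{ik},\mu^X_{ik},\mu^Y_{ik}).
\end{aligned}
$$

The maps $\theta$, $\theta'$ and $g$ are bias-free ReLU networks with rational weights.

This is the four-encoder relation block of Selby et al., with sum and mean pooling added and layer normalization removed. As in their multichannel attention, the summary of a pair is pooled over the coordinates and then used at every coordinate.

A block is *mean-free* if it does not use the mean. It is *cross-only* if it does not use the $XX$ and $YY$ encoders.

### 3.3 Looped Networks

A *looped network* is built from finitely many blocks by two operations: composition, and repeating a looped network $N$ times. The input is placed in the first $r$ channels, and the other channels start at zero. The output is the maximum over all sites of a designated channel.

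The width and the weights do not depend on $n$, $m$ or $d$. The depth is a polynomial in $N$ and does not depend on the input values. Every layer is equivariant under permutations of $X$, of $Y$ and of the $d$ coordinates.

## 4 Theoretical Analysis

We first describe the target functions. Write $x$ for the vector of all real numbers in the input. A family $F=(F_{n,m,d})$ is *integral* if there is a $\kappa$ such that every $F_{n,m,d}$ is continuous and, at each $x$, equals $\gamma\cdot x$ for some integer vector $\gamma$ with $\|\gamma\|_1\le 2^{N^\kappa}$. Such functions are piecewise linear and positively homogeneous.

**Theorem 4.1.** *Let $F$ be an integral family, defined either for all $d$ or for $d=1$. The following are equivalent.*

*(a) One looped network computes $F$ exactly on all real inputs of all sizes.*

*(b) For every $\kappa$, some looped network, given an extra input channel equal to $1$, computes $F$ to within $1/4$ on all integer inputs with $\|x\|_\infty\le2^{N^\kappa}$.*

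*If the networks in (b) are mean-free, the network in (a) can be chosen mean-free.*

In particular, consider an iterative method implemented by fixed blocks whose error, relative to $\|x\|_\infty$, starts below $2^{\mathrm{poly}(N)}$ and halves every $\mathrm{poly}(N)$ steps. If its limit is integral, it can be turned into a fixed-size network that terminates with the exact value.

In fixed dimension, condition (b) can be replaced by ordinary computational complexity.

**Theorem 4.2.** *Let $d=1$ and fix $r$. A family $F$ is computed exactly by a mean-free looped network if and only if it is partially permutation invariant and, for some positive integers $q$ and $\kappa$, the family $q^{N^\kappa}F$ is integral and computable on integer inputs in polynomial time.*

The factor $q^{N^\kappa}$ accounts for the denominators of the weights. The theorem is consistent with the latent dimension bound of Wagstaff et al., because the network pools many times.

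Proofs are given in Appendices B and C. The idea is to write the input as a sum $x=\sum\lambda w$, where each $w$ is an integer array and each $\lambda$ is a real number obtained by max pooling. The slope of $F$ along $w$ is found by evaluating $F$ at two integer inputs. The part of $x$ that remains to be decomposed is stored in place, one number per input value, so no addressable real memory is needed.

Finding the arrays $w$ requires rounding, which a continuous network cannot always do correctly. We try polynomially many explicit rounding offsets. Each attempt returns a lower bound on $F(x)$, and at least one returns $F(x)$ itself.

## 5 Statistical Distances

In fixed dimension and with the $\ell_1$ or $\ell_\infty$ ground metric, Theorem 4.2 applies to the Hausdorff distance, the bottleneck distance $W_\infty$, and $nm$ times the Wasserstein distance $W_1$. For optimal transport we can do more. We give a small explicit network that works in every dimension and for any ground cost.

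### 5.1 Wasserstein Distance

For $c\in\mathbb R^{n\times m}$, let
$$
\mathrm{OT}(c)=\min\Big\{\langle c,\pi\rangle:\ \pi\ge0,\ \textstyle\sum_j\pi_{ij}=\frac1n,\ \sum_i\pi_{ij}=\frac1m\Big\}.
$$

**Theorem 5.1.** *Suppose the cross-set encoders receive $c_{ij}$ as their pair summary. One cross-only looped network, with mean and max pooling and four registers per point, outputs $\mathrm{OT}(c)$ exactly for all $n$, $m$ and all real matrices $c$. Its depth is $O(N^{15})$.*

**Corollary 5.2.** *For each of the ground metrics $\ell_1$ and $\ell_\infty$, one dimension-equivariant, cross-only looped network with five channels computes $W_1$ between the empirical measures of $X$ and $Y$ exactly, for all $n$, $m$ and $d$.*

The corollary follows because a block obtains $c_{ij}$ by sum or max pooling of $|x_{ik}-y_{jk}|$ over $k$. If the costs $\|x_i-y_j\|_2^p$ are supplied instead, the network of Theorem 5.1 returns $W_p^p$ for the Euclidean metric. Theorem 5.1 is not a consequence of Theorem 4.1, since it has $nm$ real inputs and only $O(n+m)$ registers.

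### 5.2 The Network

Each point holds a potential, a saved potential, and two numbers $b$ and $\sigma$ common to all points. The potential is written $u_i$ on $X$ and $v_j$ on $Y$. Let $\rho_{ij}=c_{ij}-u_i-v_j$, and let $\rho'_{ij}$ be the same expression for the saved potentials.

Start from $u=v=0$ and $b=\max_{ij}|c_{ij}|$. Repeat the following *phase* $N^2$ times.

1. Repeat $N^3$ times: halve $b$, and then perform $8N^{10}$ simultaneous updates
$$
u_i\leftarrow u_i+\tfrac12\big(b-\operatorname{mean}_j(-\rho_{ij})_+\big),\qquad
v_j\leftarrow v_j+\tfrac12\big(b-\operatorname{mean}_i(-\rho_{ij})_+\big).
$$
2. Save the potentials and set $\sigma=N^5b$. Write $p_{ij}=2(\rho'_{ij}-2\sigma)_+$.
3. Perform $N$ simultaneous updates
$$
u_i\leftarrow\min\big(u_i,\ \min_j(c_{ij}-v_j)\big),\qquad
v_j\leftarrow\max\big(v_j,\ \max_i(c_{ij}-p_{ij}-u_i)\big).
$$
4. Set $b=\max_{ij}\max(0,-\rho_{ij},\rho_{ij}-p_{ij})$.

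The output is $\operatorname{mean}u+\operatorname{mean}v$.

Each update is one cross-only block, since the pair encoders can recompute $\rho_{ij}$ and $p_{ij}$. The global maxima and the output take two blocks each. The product $N^5b$ is formed by repeated addition.

Step 1 reduces the error geometrically, but need not reach zero. Steps 3 and 4 either finish or jump to the scale of the next near-tie among the costs, however small it is. Appendix D shows that there are at most $nm$ such jumps.

### 5.3 Analysis

Some exchange between the two sets is necessary at fixed width. Suppose each set is encoded separately by a continuous map into $\mathbb R^w$, and a decoder returns $W_1$ exactly. If $X$ and $X'$ have the same code, then $W_1(X',X)=W_1(X,X)=0$. The encoder is therefore injective on multisets, and invariance of domain gives $w\ge nd$. This is the obstruction of Wagstaff et al. Corollary 5.2 shows that repeated cross-set blocks remove it, even without within-set encoders.

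## 6 Discussion and Conclusion

One finite list of weights can compute the Wasserstein distance exactly for every set size and dimension, given the ground costs or an $\ell_1$ or $\ell_\infty$ ground metric. In fixed dimension, every invariant integral family that is computable in polynomial time has an exact network of fixed size.

These are results about representation, and we make no claim that training finds the weights. They assume exact arithmetic, and the construction behind Theorem 4.1 amplifies values by exponentially large factors. We have not optimized the depth. The results concern ReLU relation blocks rather than softmax attention, and they do not cover the KL divergence. An explicit description of condition (b) for variable dimension remains open.

## Appendix A. Preliminaries

### A.1 Integer Forms Have Few Scales

Both constructions use the following fact. It is in the spirit of a lemma of Goemans used by Radzik (1992).

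**Lemma A.1.** *Let $x$ be a real vector with at most $D$ entries, let $M\ge1$, and put $\Gamma=DM^D$. Suppose $\ell_1,\dots,\ell_k$ are integer vectors with $\|\ell_j\|_1\le M$ and $\ell_j\cdot x\ne0$, and that $|\ell_{j+1}\cdot x|<|\ell_j\cdot x|/\Gamma$ for all $j<k$. Then $k\le D$.*

*Proof.* Otherwise $\ell_1,\dots,\ell_{D+1}$ are dependent. Cramer's rule gives a nontrivial integer relation whose coefficients are, up to sign, minors of order at most $D$. These have absolute value at most $M^D$. If $j$ is the first index with a nonzero coefficient, then
$$
|\ell_j\cdot x|\le M^D\sum_{j<i\le D+1}|\ell_i\cdot x|<|\ell_j\cdot x|,
$$
a contradiction. ∎

### A.2 Arithmetic at an Unknown Scale

A *length* is a nonzero polynomial in $N$ with nonnegative integer coefficients. A looped network can be repeated $P$ times for any length $P$. In particular, a register can be multiplied by $2^P$ or $2^{-P}$.

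A block can apply a bias-free ReLU map at each site. Using encoders that ignore $h_{ik}$, it can also give every site the sum or maximum of a channel over all sites. Appendices A to C use only these operations, apart from calls to the network in Theorem 4.1(b).

Let a register contain $a>0$. Another register *holds $t$ at scale $a$* if it contains $ta$.

**Lemma A.2.** *For every length $P$, there are looped networks that perform the following tasks at each site, for every $a>0$.*

1. *Given a real $t$ at scale $a$ with $|t|\le2^P$, produce $\operatorname{dist}(t,\mathbb Z)$ at scale $a$. If this distance is at least $2^{-P}$, also produce $\lfloor t\rfloor$ at scale $a$.*
2. *Given an integer $z$ at scale $a$ with $|z|\le2^P$, and a real $y$ with $|y|\le2^Pa$, produce $zy$.*
3. *Given a fixed number of integers of absolute value at most $2^P$ at scale $a$, produce at scale $a$ any fixed integer function of them and of $N$ that is computable in time polynomial in $N$.*

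*Proof.* (1) Adding $2^P$, assume $t\in[0,2^{P+1}]$. Apply $t\leftarrow|t-2^j|$ for $j=P,\dots,0$. Each step preserves the distance to $\mathbb Z$ and maps $[0,2^{j+1}]$ into $[0,2^j]$. At the end, the distance is $\min(t,1-t)$.

For the floor, start again from $t$ and repeat the following $P+1$ times:
$$
\beta\leftarrow\min\big(1,\ 2^P(t-2^P)_+\big),\qquad t\leftarrow2(t-2^P\beta).
$$
At step $j=0,\dots,P$, the number $t-2^P$ is $2^j$ times the difference between the initial $t$ and an integer. Its absolute value is therefore at least $2^{-P}$. So $\beta\in\{0,1\}$ is the next binary digit of the floor, and $z\leftarrow2z+\beta$ collects the digits. At scale $a$, all these maps are bias-free.

(2) Add a power of two to make $z$ nonnegative, and obtain its digits by applying (1) to $z+\frac12$ with a larger length. For a digit $\beta$,
$$
\beta y=\max\big(-2^P\beta a,\ \min(y,2^P\beta a)\big).
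$$
Horner's rule gives the product, from which we subtract the multiple of $y$ that was added.

(3) On bits at scale $a$, negation is $a-\beta a$ and conjunction is $(\beta a+\beta'a-a)_+$. The number $N$ is obtained at scale $a$ by repeated addition.

Store the configuration of a one-tape Turing machine as a constant number of binary strings of polynomial length, each held as an integer. A step of the machine replaces each cell by a fixed function of that cell and its two neighbours. We implement it by reading the digits as in (1), keeping the three most recent cells in bit registers, and writing the new strings by $z\leftarrow2z+\beta$. Repeat this for the running time of the machine, with halting configurations left unchanged. ∎

An *entry* is one of the real numbers in the input. Let $E$ be the set of entries and put $D=rN^2\ge|E|$. A site has $r$ entries, so each entry can have a constant number of registers of its own.

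**Lemma A.3.** *Suppose each entry holds a positive integer of polynomial bit length at a common scale $a>0$. A looped network can give every site, at scale $a$, an integer that encodes the sorted list of distinct values and their multiplicities.*

*Proof.* Work on copies of the values, and repeat the following $D$ times. Take the global maximum, mark the entries that attain it, and count them by a global sum. If the maximum is positive, append it and its count to the list. Then set the marked values to zero. All steps other than pooling are instances of Lemma A.2(3). ∎

## Appendix B. Proof of Theorem 4.1

That (a) implies (b) is immediate. The converse has four steps.

1. We define a *run*, which decomposes $x$ using one rounding offset.
2. We show that a run with correct roundings computes $F(x)$.
3. We add a penalty so that every run returns at most $F(x)$.
4. We show that one of $D^2+1$ explicit offsets incurs no penalty.

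### B.1 Constants

Let $G=2^{N^\kappa}$ be the slope bound of $F$, and put
$$
\varepsilon=\frac1{8GD},\qquad Q=2^{D^2}\varepsilon^{-D}.
$$
We use two polynomial-time algorithms.

- **Simultaneous approximation** (Lenstra et al., 1982, Proposition 1.39). Given a rational vector $\alpha$ with at most $D$ entries, it finds an integer $1\le q\le Q$ and an integer vector $v$ with $\|q\alpha-v\|_\infty\le\varepsilon$. If $\|\alpha\|_\infty=1$, then $\|v\|_\infty\le Q$.
- **Hermite normal form** (Kannan and Bachem, 1979; Schrijver, 1986, Section 5.3). Given $k$ independent integer vectors, it finds a unimodular $U$ that maps their span onto the first $k$ coordinates. Then $\Pi=U^{-1}\operatorname{diag}(I_k,0)U$ is an integer projection onto that span.

We apply the second algorithm to at most $D$ vectors, each with at most $D$ entries bounded by $Q$. The entries of $\Pi$ are then bounded by an integer $B=2^{\mathrm{poly}(N)}$ that depends only on $D$ and $Q$.

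Put $K=1+DB$ and $L=4GB$. Choose a length $R$ with $2^R\ge K(8GQ+1)$. Put
$$
M=2^{R+1}K^D,\qquad \Gamma=DM^D,
$$
and choose $\Delta\ge3\Gamma^2$ of the form $2^P$ for a length $P$. All these constants have polynomial bit length. The offsets are
$$
\tau_s=\Delta^{-s},\qquad s=1,\dots,D^2+1.
$$

### B.2 Construction of a Run

Run $s$ uses the offset $\tau=\tau_s$. It maintains:

- a residual $y\in\mathbb R^E$, initially $x$;
- two accumulators $o$ and $\psi$, initially $0$;
- at each entry $e$, a positive integer *label* encoding $(s,v_1(e),\dots,v_k(e))$, held at scale $a=\|y\|_\infty$.

Here $v_1,\dots,v_k\in\mathbb Z^E$ are the vectors found so far, and initially $k=0$. Write
$$
V=\operatorname{span}(v_1,\dots,v_k),\qquad z=\sum_{j\le k}(4GQ)^{k-j}v_j.
$$

A run consists of $D$ stages. Each stage clears its scratch registers, reads only $y$ and the labels, and adds to $o$ and $\psi$. If $a=0$, then $y$ and the label registers are zero, and the stage does nothing because it is bias-free. For $a>0$, it proceeds as follows.

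**Step 1: round.** Let $t=2^Ry/a$, so that $2^Ry$ holds $t$ at scale $a$. To obtain $\tau a$, compute $\Delta^{D^2+1-s}$ from the label and multiply by $\Delta^{-(D^2+1)}$. Using Lemma A.2(1), add
$$
a\max_e\big(\tau/2-\operatorname{dist}(t_e+\tau,\mathbb Z)\big)_+
$$
to $\psi$, and attempt to compute $\tilde t_e=\lfloor t_e+\tau\rfloor$.

Call the stage *correct* if $a=0$ or if all these distances are at least $\tau/4$. In a correct stage the floors are exact, and $\|\tilde t-t\|_\infty\le1$. We describe the remaining steps for a correct stage. Otherwise the same blocks are applied to whatever the registers contain.

**Step 2: find a new direction.** Group the entries into *classes* according to the pair consisting of the label and $\tilde t_e$. By Lemma A.3, every site obtains the list $\mathcal C$ of classes. Identify $\mathbb R^{\mathcal C}$ with the vectors in $\mathbb R^E$ that are constant on classes. It contains $V$ and $\tilde t$.

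Let $u$ be the projection of $\tilde t$ onto the orthogonal complement of $V$, for the standard inner product of $\mathbb R^{\mathcal C}$. We show below that $u\ne0$. Apply simultaneous approximation to $\alpha=u/\|u\|_\infty$, obtaining $q$ and $v\in\mathbb Z^{\mathcal C}$. Set
$$
v_{k+1}=v,\qquad V'=V+\mathbb Rv,\qquad z'=4GQz+v.
$$
Compute the integer projection $\Pi$ of $\mathbb R^{\mathcal C}$ onto $V'$, and call its columns $w_C$.

These objects are polynomial-time functions of the list. By Lemma A.2(3), each entry can therefore compute its own coordinate of $v$, of $z'$, and of any specified $w_C$.

**Step 3: subtract.** For each class $C$ in turn, let $\lambda_C=\max_{e\in C}y_e$. If $\beta_e$ indicates membership of $C$, this is the global maximum of $y_e-2a+2a\beta_e$. Accumulate
$$
y'=y-\sum_C\lambda_Cw_C,\qquad
o'=o+\sum_C\lambda_C\big(F(Lz'+w_C)-F(Lz')\big).
$$
The loop has $D$ iterations, with $w_C=0$ after the list is exhausted. The products are given by Lemma A.2(2).

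The arguments of $F$ are integer arrays whose bit length is bounded by a fixed polynomial. We feed them at scale $a$ to the corresponding network from (b), with $a$ in its extra channel. By positive homogeneity, it returns their values to within $1/4$ at scale $a$. Adding $1/2$ and applying Lemma A.2(1) gives the exact integers.

**Step 4: change scale.** Append $v(e)$ to the label of $e$. Let $a'=\|y'\|_\infty$, which is at most $Ka$. Multiply each label by $a'$ using Lemma A.2(2), so that it is now held at scale $a'$. Replace $y$ and $o$ by $y'$ and $o'$.

Every step uses a constant number of registers per site.

### B.3 Correct Runs

Let $\mathcal H$ be the set of nonzero $h\in\mathbb Z^E$ with $\|h\|_1\le2G$. The hyperplanes $h^\perp$ divide $\mathbb R^E$ into open chambers. Inside a chamber, distinct integer forms of $\ell_1$ norm at most $G$ never agree. By continuity and connectedness, $F$ equals a single such form on the chamber and on its closure.

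Fix a closed chamber containing $x$, and let $\gamma$ be the slope of $F$ on it.

**Lemma B.1.** *As long as all stages are correct, the following hold.*

1. *$x-y\in V$ and $\|y\|_\infty\le K\operatorname{dist}_\infty(y,V)$.*
2. *Let $h\in\mathcal H$. If $h\cdot z=0$, then $h\perp V$. Otherwise, $h\cdot z$ and $h\cdot x$ have the same sign.*
3. *$o=\gamma\cdot(x-y)$.*
4. *Each $y_e$ equals $\ell\cdot x$ for an integer vector $\ell$ with $\|\ell\|_1\le K^k$.*

*Moreover, each stage with $y\ne0$ increases $\dim V$.*

*Proof.* The four properties hold initially. Consider a correct stage with $a>0$.

*The new direction.* Since $\tilde t-u\in V$, Property 1 gives
$$
\|u\|_\infty\ge\operatorname{dist}_\infty(\tilde t,V)\ge2^R/K-1\ge8GQ.
$$
In $\mathbb R^{\mathcal C}$, we have $\alpha\perp V$ and $\langle v,\alpha\rangle\ge q\|\alpha\|_2^2-D\varepsilon>0$. Hence $v\notin V$.

*Property 2.* If $h\cdot z\ne0$, then $h\cdot z'$ has the same sign, because $|h\cdot v|\le2GQ$.

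If $h\cdot z=0$, then $h\perp V$. So $h\cdot z'=h\cdot v$, $h\cdot u=h\cdot\tilde t$ and $h\cdot y=h\cdot x$. Therefore
$$
\Big|h\cdot v-\frac{q\,h\cdot t}{\|u\|_\infty}\Big|
\le2G\Big(\varepsilon+\frac{Q}{\|u\|_\infty}\Big)\le\frac12.
$$
If the integer $h\cdot v$ is nonzero, it has the sign of $h\cdot t$, and hence of $h\cdot x$. If it is zero, then $h\perp V'$.

*Properties 1 and 4.* In each class, choose an entry at which $y$ is largest. Let $S:\mathbb R^E\to\mathbb R^{\mathcal C}$ read those entries. This choice is used only in the proof. We have
$$
y'=(I-\Pi S)y.
$$
The map $\Pi S$ is an integer projection of $\mathbb R^E$ onto $V'$, and each row of $I-\Pi S$ has $\ell_1$ norm at most $K$. This gives Property 4 and $x-y'\in V'$. For every $w\in V'$, we also have $y'=(I-\Pi S)(y'-w)$, which gives the inequality in Property 1.

*Property 3.* We have $w_C\in V'$ and $|h\cdot w_C|\le2GB<L$ for $h\in\mathcal H$. By Property 2 for $z'$, each of $h\cdot Lz'$ and $h\cdot(Lz'+w_C)$ is either zero or has the sign of $h\cdot x$. So $Lz'$ and $Lz'+w_C$ lie in the chosen closed chamber, and
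$$
F(Lz'+w_C)-F(Lz')=\gamma\cdot w_C.
$$
Thus $o'-o=\gamma\cdot(y-y')$. ∎

After $D$ correct stages, either $y$ has become zero or $V=\mathbb R^E$. In the second case, Property 1 also gives $y=0$. Hence a run whose stages are all correct ends with $o=\gamma\cdot x=F(x)$.

### B.4 Incorrect Runs

Consider the first incorrect stage of a run, and let $a>0$ be its scale. At the start of this stage,
$$
|F(x)-o|=|\gamma\cdot y|\le Ga,
$$
and the residual and label registers are bounded by $2^{\mathrm{poly}(N)}a$.

A bias-free block multiplies the largest absolute value of the registers it reads by at most $O(N^2)$. Polynomially many blocks remain in the run. So the later changes to $o$ total at most $Aa$ in absolute value, where $A=2^{\mathrm{poly}(N)}$ does not depend on $x$ or $s$.

The incorrect stage adds at least $\tau a/4$ to $\psi$, and all additions to $\psi$ are nonnegative. Choose
$$
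\Omega\ge4(A+G)\Delta^{D^2+1}
$$
of the form $2^P$ for a length $P$, and let each run return $o-\Omega\psi$.

Every run now returns at most $F(x)$. A run with $\psi=0$ has only correct stages and returns exactly $F(x)$.

### B.5 Some Run Has No Penalty

Let $\mathcal A$ be the set of nonzero numbers $|\ell\cdot x|$, where $\ell$ is an integer vector with $\|\ell\|_1\le M$. Cover $\mathcal A$ greedily, starting from its largest element, by intervals $[\alpha/\Gamma,\alpha]$. By Lemma A.1, at most $D$ intervals are needed. The ratios of elements of $\mathcal A$ therefore lie in at most $D^2$ intervals of the form $[\beta,\Gamma^2\beta]$.

Since $\Delta\ge3\Gamma^2$, each of these intervals meets at most one of the windows $(\tau_s/2,3\tau_s/2)$. There are $D^2+1$ windows, so one contains no ratio. Let $s$ be its index.

Suppose that run $s$ ends with $\psi>0$, and consider the first stage that adds a positive amount. All earlier stages are correct. There are an entry $e$ and an integer $p$ with $|t_e+\tau_s-p|<\tau_s/2$. Then $|p|\le2^R$ and
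$$
\frac{pa-2^Ry_e}{a}\in\Big(\frac{\tau_s}2,\frac{3\tau_s}2\Big).
$$
By Lemma B.1(4), the numerator and denominator are values at $x$ of integer forms of norm at most $2^{R+1}K^D=M$. Both are positive, so both belong to $\mathcal A$. This contradicts the choice of $s$.

The final network keeps $x$ and performs the runs one after another, holding the counter $s$ at scale $\|x\|_\infty$. It maintains the maximum of their results, starting from $-G\|x\|_\infty\le F(x)$. This maximum is $F(x)$. Mean pooling occurs only if the network from (b) uses it. ∎

## Appendix C. Proof of Theorem 4.2

**Sufficiency.** Let $F'=q^{N^\kappa}F$. We verify condition (b) for $F'$, working at scale $1$.

Each point encodes its $r$ integer coordinates and the name of its set as one positive integer. The procedure of Lemma A.3, with one value per point, gives every site the list of these codes and their multiplicities. This list determines the input up to separate permutations of $X$ and $Y$. By invariance, $F'$ is a polynomial-time function of the list, and Lemma A.2(3) evaluates it.

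Theorem 4.1 now gives a mean-free looped network for $F'$. Multiplying its output by $1/q$ a total of $N^\kappa$ times gives $F$.

**Necessity.** A looped network is continuous and partially permutation invariant. Suppose it is mean-free, and let $q$ be a common denominator of its weights. Choose $\kappa$ so that the unrolled network has at most $N^\kappa$ linear layers.

At a given input, fix the active branch of every ReLU and every maximum. The output then equals a linear form. Its coefficients lie in $q^{-N^\kappa}\mathbb Z$, and its $\ell_1$ norm is at most $2^{\mathrm{poly}(N)}$. So $q^{N^\kappa}F$ is integral.

The same bounds hold for all intermediate values. Evaluating the network in rational arithmetic therefore takes polynomial time. ∎

## Appendix D. Proof of Theorem 5.1

For potentials $z=(u,v)$, let $\operatorname{val}(z)=\operatorname{mean}u+\operatorname{mean}v$. By linear programming duality, the set
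$$
Z^*=\{z:\ \rho(z)\ge0,\ \operatorname{val}(z)=\mathrm{OT}(c)\}
$$
is nonempty. Put $\operatorname{err}(z)=\operatorname{dist}_\infty(z,Z^*)$.

Fix an optimal vertex $\pi$ of the transport polytope. By integrality of flows, its positive entries are at least $1/(nm)$. For every $z$,
$$
\langle\rho(z),\pi\rangle=\mathrm{OT}(c)-\operatorname{val}(z).\tag{1}
$$

We show that the network maintains
$$
\operatorname{err}(z)\le N^5b\tag{2}
$$
after each repetition in Step 1 and after each phase. We then show that $b$ reaches zero.

### D.1 Difference Constraints

Consider constraints $\phi_t\le\phi_s+\ell_{st}$ on at most $N$ variables, viewed as arcs $s\to t$ of length $\ell_{st}$. Let $\nu(\phi)\ge0$ be the largest violation. The Bellman–Ford map is
$$
(T\phi)_t=\min\big(\phi_t,\ \min_s(\phi_s+\ell_{st})\big).
$$

**Lemma D.1.** *We have $\|T^N\phi-\phi\|_\infty\le N\nu(\phi)$. If $\nu(T^N\phi)>0$, some simple cycle has length at most $-\nu(T^N\phi)$.*

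*Proof.* The map $T$ is nonexpansive in the sup norm, and $\nu(\phi)=\|\phi-T\phi\|_\infty$. This gives the first claim.

The value $(T^k\phi)_t$ is the minimum of $\phi_s$ plus the length of a walk from $s$ to $t$, over all $s$ and all walks with at most $k$ arcs. Choose $t$ at which $T^{N+1}\phi$ is smaller than $T^N\phi$ by $\nu(T^N\phi)$. A minimizing walk has $N+1$ arcs, so it contains a simple cycle. Deleting the cycle leaves a walk with at most $N$ arcs, which proves the second claim. ∎

**Lemma D.2.** *Let $\delta\ge0$. If $\rho(z)\ge-\delta$ and $\operatorname{val}(z)\ge\mathrm{OT}(c)-\delta$, then $\operatorname{err}(z)\le N^3\delta$.*

*Proof.* By (1), $\pi_{ij}\rho_{ij}\le2\delta$. So $\rho_{ij}\le2nm\delta$ on the support of $\pi$.

Also by (1), $Z^*$ is defined by $\rho\ge0$ together with $\rho\le0$ on the support of $\pi$. These are difference constraints in the variables $(u,-v)$. They are feasible, so they have no negative cycle. By Lemma D.1, $N$ Bellman–Ford steps reach $Z^*$ and move $z$ by at most $2Nnm\delta\le N^3\delta$. ∎

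At initialization, Lemma D.2 with $\delta=b$ gives (2).

### D.2 Halving

We check that one repetition in Step 1 preserves (2). If $b=0$, then $z\in Z^*$ and nothing changes. Otherwise, let $b$ denote the halved value, so that $\operatorname{err}(z)\le2N^5b$.

Use the norm $\|z\|^2=\operatorname{mean}u^2+\operatorname{mean}v^2$. For the corresponding inner product, the updates are gradient steps of size $1/2$ on the convex function
$$
\Phi(z)=\tfrac12\operatorname{mean}_{ij}\big((-\rho_{ij})_+\big)^2-b\operatorname{val}(z).
$$
This function is $2$-smooth, because $\operatorname{mean}_{ij}(u_i+v_j)^2\le2\|z\|^2$. Hence $\Phi$ does not increase along the iterates $z_t$, and for every $z^*$,
$$
\Phi(z_{t+1})-\Phi(z^*)\le\|z_t-z^*\|^2-\|z_{t+1}-z^*\|^2.
$$

Take $z^*\in Z^*$ nearest to the starting point in the sup norm. Then $\Phi(z^*)=-b\,\mathrm{OT}(c)$ and $\|z_0-z^*\|^2\le8N^{10}b^2$. Summing over $8N^{10}$ steps shows that the last iterate satisfies
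$$
\tfrac12\operatorname{mean}_{ij}\big((-\rho_{ij})_+\big)^2\le b\big(\operatorname{val}(z)-\mathrm{OT}(c)+b\big).
$$
In particular, $\operatorname{val}(z)\ge\mathrm{OT}(c)-b$.

Let $\xi=\max_{ij}(-\rho_{ij})_+$. By (1), $\operatorname{val}(z)\le\mathrm{OT}(c)+\xi$. Thus $\xi^2\le2nm\,b(\xi+b)$, which implies $\xi\le4nm\,b\le N^2b$. Lemma D.2 with $\delta=N^2b$ gives (2).

### D.3 The Jump

At Step 2, the saved potentials are within $\sigma$ of $Z^*$. So $\rho'_{ij}\ge-2\sigma$ everywhere, and $\rho'_{ij}\le2\sigma$ on the support of $\pi$. In particular, $p_{ij}=0$ on that support.

Step 3 is $N$ Bellman–Ford steps for the system
$$
0\le\rho_{ij}\le p_{ij}
$$
in the variables $(u,-v)$. Its arcs are $j\to i$ of length $c_{ij}$, and $i\to j$ of length $p_{ij}-c_{ij}$.

The value $b^+$ set in Step 4 is the remaining violation. Hence $\rho\ge-b^+$ everywhere, and $\rho\le b^+$ on the support of $\pi$. By (1) and Lemma D.2, property (2) holds with $b^+$.

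**Lemma D.3.** *If $b^+>0$, there is an integer matrix $\ell$ with $\sum_{ij}|\ell_{ij}|\le N$ such that*
$$
b^+\le\langle\ell,c\rangle\le4N\sigma.
$$

*Proof.* Lemma D.1 gives a simple cycle of length at most $-b^+$. Let $I$ be the set of pairs it traverses as $i\to j$, and $J$ the set it traverses as $j\to i$. Then $|I|=|J|\le N/2$. Potentials cancel around the cycle, so
$$
\omega:=\sum_Ic_{ij}-\sum_Jc_{ij}=\sum_I\rho'_{ij}-\sum_J\rho'_{ij}.
$$
The cycle has length $\sum_Ip_{ij}-\omega$. Therefore
$$
\omega\ge b^++\sum_Ip_{ij}\ge b^+.
$$
Using $p_{ij}\ge2\rho'_{ij}-4\sigma$ and $\rho'_{ij}\ge-2\sigma$, we also get
$$
\omega\ge\sum_Ip_{ij}\ge2\omega+2\sum_J\rho'_{ij}-2N\sigma\ge2\omega-4N\sigma.
$$
Thus $\omega\le4N\sigma$. Take $\ell$ to be the coefficient matrix of $\omega$. ∎

### D.4 Termination

Let $b_k$ be the value of $b$ after phase $k$. In phase $k+1$, we have $\sigma=N^52^{-N^3}b_k$. By Lemma D.3, $b_k=0$ implies $b_{k+1}=0$.

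Suppose that $b_1,\dots,b_k$ are positive, and let $\omega_1,\dots,\omega_k$ be the values $\langle\ell,c\rangle$ given by Lemma D.3. For $j<k$,
$$
0<\omega_{j+1}\le4N^62^{-N^3}b_j\le4N^62^{-N^3}\omega_j<\frac{\omega_j}{nm\,N^{nm}}.
$$
The last inequality holds because $nm\le N^2/4$ and $(8+N^2/4)\log_2N<N^3$ for $N\ge3$.

Lemma A.1, applied to $c$ with $D=nm$ and $M=N$, gives $k\le nm$. So $b=0$ after $nm+1\le N^2$ phases. By (2), the final potentials lie in $Z^*$, and the network outputs $\mathrm{OT}(c)$.

The depth is $O(N^2\cdot N^3\cdot N^{10})=O(N^{15})$. ∎
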